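\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A short proof of the inversion formula for double saddle-point matrices\\ with a maximally rank deficient leading block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formula of Beik, Greif and Trummer for the inverse of a double saddle-point matrix. We assume that the leading block is symmetric, that its nullity equals the order of the middle block, and that it shares no nonzero null vector with the block below it. The matrix is then invertible if and only if its trailing block is, and the inverse is found by three substitutions. We also deduce the same authors' invertibility conditions for the case of semidefinite diagonal blocks with alternating signs from a single criterion.
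\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $n,m,p\ge 1$. The subject of this paper is the real matrix
\begin{equation}\label{eq:K}
\K=\begin{bmatrix} A&B^T&0\\ B&-D&C^T\\ 0&C&E\end{bmatrix},
\end{equation}
whose diagonal blocks have orders $n$, $m$ and $p$, and the associated double saddle-point system
\begin{subequations}\label{eq:sys}
\begin{align}
Ax+B^Ty&=f,\label{eq:s1}\\
Bx-Dy+C^Tz&=g,\label{eq:s2}\\
Cy+Ez&=h.\label{eq:s3}
\end{align}
\end{subequations}
Such systems occur in PDE-constrained optimization, poroelasticity and constrained least squares; see \cite{BG2026} for a recent account of the case of a positive definite $A$. A leading block of nullity $m$, called \emph{maximally rank deficient}, is typical of discretized Maxwell equations \cite{EG2015,XZZ2016}.

Beik, Greif and Trummer \cite{BGT2024} study the invertibility of $\K$ when its diagonal blocks may be singular. Their analysis culminates in an explicit formula for $\K^{-1}$ \cite[Theorem 3.4]{BGT2024}, which we regard as their main theorem. It assumes that $A$ is positive semidefinite of nullity $m$, that $\ker(A)\oplus\ker(B)=\R^n$, and that $E$ is symmetric and nonsingular. The proof prepares three auxiliary identities and then checks the nine blocks of the product of the proposed inverse with $\K$. A separate argument shows that $\K$ and $E$ are invertible simultaneously, under assumptions that include a positive semidefinite $D$ with $\lambda_{\max}(D)<2$ \cite[Propositions 3.1 and 3.2]{BGT2024}. That argument uses an augmented leading block, a theorem from \cite{EG2015} and two block factorizations.

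We obtain both results at once by solving \eqref{eq:sys} for $y$, then $z$, then $x$. The proof rests on one identity, \eqref{eq:key}, which is immediate on a basis. It produces the formula instead of verifying it, and it uses no augmentation, Schur complement or previously known inverse. The matrix $A$ need not be semidefinite, $E$ need not be symmetric, and $D$ is arbitrary.

The closest earlier work concerns two-by-two block matrices. The matrix $N$ used below appears in the inverse given by Estrin and Greif \cite{EG2015} for a zero $(2,2)$-block, and $V$ comes from the classical null-space method \cite{BGL2005}. Xiang, Zhang and Zou \cite[Lemma 2.2]{XZZ2016} deduce \eqref{eq:key} from that inverse, with $V$ expressed through an augmented matrix. They also compute the multiplier first when the $(2,2)$-block is zero \cite[Section 3.1]{XZZ2016}, and they verify the inverse for a nonzero $(2,2)$-block \cite[Eq.~(3.10)]{XZZ2016}. The shortest proof of the main theorem that we can assemble from the literature goes through these two inverses, eliminates $E$ by a Schur complement, and matches the resulting blocks with those of \cite{BGT2024}. Our simplification is to prove \eqref{eq:key} first, directly. The two-by-two inverses and the Schur complement are then unnecessary, and the matching takes one line.

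We also reprove the other theorems established in \cite{BGT2024}, by ideas that are known. The conditions for positive semidefinite $A$, $D$ and $E$ rest on a one-line positivity argument, found both in \cite{BGT2024} and in the earlier paper of Beigl, Sogn and Zulehner \cite[Lemma 2.1]{BSZ2020}. We do not improve on that line; the saving is that one equivalence replaces the subsequent case analysis and the separate converse. The bounds on the nullity of the middle block of $\K^{-1}$ follow from an instance of the nullity theorem \cite{FM1986,G1984,SN2004}. All of these arguments are given in full.

Section \ref{sec:cond} treats the invertibility conditions. Section \ref{sec:max} treats the inverse, and the proof of the main theorem in Subsection \ref{sec:formula} can be read on its own. Section \ref{sec:concl} contains some closing comments.

\medskip
\noindent{\bf Notation.} We write $\ran(M)$, $\ker(M)$ and $\nul(M)$ for the range, kernel and nullity of a matrix $M$, and $M\mathbb{S}$ for the image of a subspace $\mathbb{S}$. The relations $M\succ0$ and $M\succeq0$ mean that $M$ is symmetric and positive definite or positive semidefinite, respectively. The column obtained by stacking $x$, $y$ and $z$ is $[x;y;z]$. Results of \cite{BSZ2020,BGT2024,XZZ2016} are numbered as in the arXiv versions.

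\section{A necessary and sufficient condition for invertibility}\label{sec:cond}

Conditions $(i)$--$(iii)$ below are known to be necessary for the invertibility of $\K$ \cite[Proposition 2.1]{BG2023}. In the semidefinite case, one more condition completes the list.

\begin{theorem}\label{thm:crit}
Let $A,D,E\succeq0$. Then $\K$ is invertible if and only if all of the following hold:
\begin{itemize}
\item[$(i)$] $\ker(A)\cap\ker(B)=\{0\}$;
\item[$(ii)$] $\ker(B^T)\cap\ker(D)\cap\ker(C)=\{0\}$;
\item[$(iii)$] $\ker(C^T)\cap\ker(E)=\{0\}$;
\item[$(iv)$] $B\ker(A)\cap C^T\ker(E)=\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $[x;-y;z]^T\K\,[x;y;z]=x^TAx+y^TDy+z^TEz$. By semidefiniteness, $Ax$, $Dy$ and $Ez$ therefore vanish for every null vector $[x;y;z]$ of $\K$. Hence $\K[x;y;z]=0$ is equivalent to the two uncoupled systems
\[
B^Ty=0,\quad Dy=0,\quad Cy=0
\qquad\text{and}\qquad
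Ax=0,\quad Ez=0,\quad Bx=-C^Tz.
\]
The first has only the zero solution exactly when $(ii)$ holds. In the second, the common value $w=Bx=-C^Tz$ ranges over the intersection in $(iv)$, and the solutions with $w=0$ are the pairs $(x,z)$ taken from the intersections in $(i)$ and $(iii)$. So it has only the zero solution exactly when these three conditions hold.
\end{proof}

The next statement combines Theorems 2.1 and 2.2 of \cite{BGT2024}.

\begin{corollary}\label{cor:crit}
Let $A,D,E\succeq0$ and assume $(ii)$. Then $\K$ is invertible in each of the following cases:
\begin{itemize}
\item[$(1)$] $A\succ0$ and $(iii)$ holds;
\item[$(2)$] $E\succ0$ and $(i)$ holds;
\item[$(3)$] $(i)$ and $(iii)$ hold, and
\begin{equation}\label{eq:ran}
\ran(B)\cap\ran(C^T)=\{0\}.
\end{equation}
\end{itemize}
If $\ker(A)\oplus\ker(B)=\R^n$ and $\ker(E)\oplus\ker(C^T)=\R^p$, then \eqref{eq:ran} is also necessary for invertibility.
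\end{corollary}

\begin{proof}
A trivial $\ker(A)$ gives $(i)$ and $(iv)$, a trivial $\ker(E)$ gives $(iii)$ and $(iv)$, and \eqref{eq:ran} gives $(iv)$. Under the two direct sum assumptions, $B\ker(A)=\ran(B)$ and $C^T\ker(E)=\ran(C^T)$, so $(iv)$ coincides with \eqref{eq:ran}.
\end{proof}

\section{The inverse and the maximally rank deficient case}\label{sec:max}

We first explain why $\nul(A)=m$ is an extreme case, and then compute the inverse in that case.

\subsection{On the nullity of the middle block of the inverse}

The following instance of the nullity theorem requires no assumption on the individual blocks.

\begin{theorem}\label{thm:null}
Suppose that $\K$ is invertible, and let $X$ be the $m\times m$ middle diagonal block of $\K^{-1}$. Then
\[
\nul(X)=\nul(A)+\nul(E).
\]
\end{theorem}

\begin{proof}
We have $Xw=0$ if and only if, for some $x$ and $z$,
\[
[0;w;0]=\K[x;0;z]=[Ax;\,Bx+C^Tz;\,Ez].
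\]
Thus $(x,z)\mapsto Bx+C^Tz$ maps $\ker(A)\times\ker(E)$ onto $\ker(X)$. This map is one-to-one because $\K$ is.
\end{proof}

This equality implies all the bounds of \cite[Theorem 3.2]{BGT2024}, and shows that the upper bound there is always attained. It also shows that $\nul(A)\le m$ whenever $\K$ is invertible.

\subsection{A direct derivation of the inverse}\label{sec:formula}

Assume that
\begin{equation}\label{eq:hyp}
A=A^T,\qquad \nul(A)=m,\qquad \ker(A)\cap\ker(B)=\{0\}.
\end{equation}
Then $B$ is one-to-one on the $m$-dimensional space $\ker(A)$, and so maps it onto $\R^m$. Hence there is an $n\times m$ matrix $N$ with
\begin{equation}\label{eq:N}
AN=0,\qquad BN=I.
\end{equation}
In particular, $B$ has full row rank. Let the $n-m$ columns of $Z$ be any basis of $\ker(B)$. Since the columns of $N$ are a basis of $\ker(A)$, the square matrix $[N\ \ Z]$ is nonsingular. So is $Z^TAZ$, because $[N\ \ Z]^TA\,[N\ \ Z]=\operatorname{diag}(0,Z^TAZ)$ has rank $n-m$. We may therefore define, as in \cite{BGT2024},
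\begin{equation}\label{eq:VR}
V=Z(Z^TAZ)^{-1}Z^T,\qquad R=(BB^T)^{-1}B(I-AV),
\end{equation}
with $V=0$ if $n=m$. Note that $V$ is symmetric and $VB^T=0$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}, and let $C$, $D$ and $E$ be arbitrary. Then $\K$ is invertible if and only if $E$ is invertible, and in that case
\begin{equation}\label{eq:inv}
\K^{-1}=\begin{bmatrix}
V+R^T(D+C^TE^{-1}C)R&R^T&-R^TC^TE^{-1}\\
R&0&0\\
-E^{-1}CR&0&E^{-1}
\end{bmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
Since $VA\,[N\ \ Z]=[0\ \ Z]$ and $NB\,[N\ \ Z]=[N\ \ 0]$, we have
\begin{equation}\label{eq:key}
VA+NB=I.
\end{equation}
In particular, $R^T=(I-VA)B^T(BB^T)^{-1}=NBB^T(BB^T)^{-1}=N$. By \eqref{eq:N}, $RA=0$ and $RB^T=I$.

Let $E$ be invertible and let \eqref{eq:sys} hold. Multiplying \eqref{eq:s1} by $R$ and by $V$ gives $y=Rf$ and $VAx=Vf$. Now \eqref{eq:s3} gives $z$, and \eqref{eq:key} with \eqref{eq:s2} gives $x$:
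\begin{equation}\label{eq:solve}
y=Rf,\qquad z=E^{-1}(h-Cy),\qquad x=VAx+NBx=Vf+R^T(g+Dy-C^Tz).
\end{equation}
Thus every vector is determined by its image under the square matrix $\K$, which is therefore invertible. The coefficients of $f$, $g$ and $h$ in \eqref{eq:solve} are the blocks of \eqref{eq:inv}.

Conversely, if $Ez=0$ with $z\ne0$, then $[-NC^Tz;0;z]$ is a nonzero null vector of $\K$ by \eqref{eq:N}.
\end{proof}

The assumptions of \cite[Theorem 3.4]{BGT2024} imply \eqref{eq:hyp}. The matrices called $T$ and $S$ there are the $(1,1)$- and $(3,1)$-blocks of \eqref{eq:inv}, and for symmetric $E$ the $(1,3)$-block is $S^T$. That theorem is therefore proved in full. Taking $C=0$ and $E=I$ gives, under \eqref{eq:hyp}, the two-by-two formula of \cite[Theorem 3.3]{BGT2024}:
\[
\begin{bmatrix}A&B^T\\B&-D\end{bmatrix}^{-1}
=\begin{bmatrix}V+R^TDR&R^T\\R&0\end{bmatrix}.
\]
The equivalence in Theorem \ref{thm:main} contains \cite[Proposition 3.2]{BGT2024}, without its restrictions on $D$. It also yields the remaining invertibility theorems of that paper.

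\begin{corollary}\label{cor:full}
Suppose that $A$ is symmetric, $\rank(B)=m$, $\ker(A)\oplus\ker(B)=\R^n$ and $\ker(C^T)\cap\ker(E)=\{0\}$. If \eqref{eq:ran} holds, then $\K$ is invertible. If $E=0$, then $\K$ is singular.
\end{corollary}

\begin{proof}
Counting dimensions gives $\nul(A)=m$, so Theorem \ref{thm:main} applies and proves the second assertion. As $\ran(B)=\R^m$, condition \eqref{eq:ran} forces $C=0$. Then $\ker(E)=\ker(C^T)\cap\ker(E)=\{0\}$, which proves the first.
\end{proof}

This contains \cite[Theorem 2.3]{BGT2024}, whose assertion that \eqref{eq:ran} is necessary when $E=0$ holds vacuously. Reversing the order of the block rows and columns of $\K$ replaces $(A,B,C,E)$ by $(E,C^T,B^T,A)$, and Corollary \ref{cor:full} then gives \cite[Theorem 2.4]{BGT2024}.

\section{Concluding remarks}\label{sec:concl}

Under \eqref{eq:hyp}, the first block equation alone determines $y$. The terms $Dy$ and $Cy$ are then known quantities, which explains why $D$ and $C$ have no effect on invertibility. The zero blocks of $\K^{-1}$ record that $y$ does not depend on $g$ or $h$, and that $z$ does not depend on $g$. When $E$ is invertible and $N$ and $Z$ are available, \eqref{eq:solve} applies $\K^{-1}$ with one solve with $E$, one solve with $Z^TAZ$ and some matrix--vector products. We have not studied the numerical stability of this procedure, or its use as a preconditioner with inexact solves.

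\end{document}
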